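\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\mathrm{d}}
\newcommand{\T}{\intercal}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\nn}[1]{[\![#1]\!]}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Rank thresholds for thermal concentration\\ of the overlap matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

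\begin{document}
\maketitle

\begin{abstract}
We consider Bayes-optimal inference of an $N\times M$ signal, $M\le N$, from an arbitrary observation and weak Gaussian side information of scalar strength $\eps$. For symmetric matrix factorization, Barbier, Ko and Rahman proved that the overlap matrix concentrates under the posterior when $M=\mathrm{o}(N^{1/4})$ and $\eps$ is averaged over an interval $[s,2s]$, and they set $M=\mathrm{o}(N)$ as a target. We determine how far this can be taken. For centered i.i.d.\ entries with finite fourth moment, the averaged mean-square fluctuation in \emph{operator norm} is $\mathrm{O}(M\ln^4(2M)/(Ns))$, so all directions concentrate simultaneously up to nearly linear rank. A spiked Wigner model with Gaussian prior shows that only the logarithm can be improved. Three natural strengthenings already fail at rank of order $\sqrt N$: using the Frobenius norm, dropping the average over $\eps$, and centering at the full expectation. The first fails in the spiked Wigner model, the other two for observations built from random codes. We also bound the Frobenius fluctuation at every fixed $\eps$ by $\mathrm{O}(M/\sqrt{N\eps}+M^2/(N\eps))$, and show that both terms are needed. The main tool is a leave-out argument run over all dyadic scales of the rank.
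\end{abstract}

\section{Introduction}\label{s1}

Many problems of high-dimensional inference, from principal component analysis to community detection, ask for a matrix factor to be recovered from noisy measurements of its Gram matrix. The standard example is the \emph{spiked Wigner model}
\begin{equation}\label{wigner}
Y=\sqrt{\frac{\lambda}{N}}\,X_0X_0^\T+Z .
\end{equation}
Here $X_0\in\R^{N\times M}$ is the signal, $\lambda\ge0$ is the signal-to-noise ratio (SNR), and $Z$ is symmetric with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it.

In the \emph{Bayes-optimal setting}, where the law of $(X_0,Y)$ is known, the order parameter is the \emph{overlap matrix} $R_{10}=X^\T X_0/N$ between a posterior sample $X$ and the signal. The cavity and adaptive interpolation proofs of replica formulae rest on its concentration \cite{LM,BM}. This is called \emph{thermal} when it takes place around the posterior average $\langle R_{10}\rangle$, and \emph{quenched} when it takes place around $\E\langle R_{10}\rangle$. The usual way to obtain either is to reveal a little side information and average over its strength \cite{KM}.

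At fixed rank, Barbier \cite{Barbier} bounded the thermal variance by $C(M)/\sqrt{Ns}$, using a matrix-valued perturbation of size $s$. Chen and Issa \cite{CI} removed the average, again at fixed rank, at points where the limiting free energy is differentiable. Reeves \cite{Reeves} tracked the rank and obtained a mutual information formula for $M=\mathrm{O}(N^\alpha)$, $\alpha<1/20$. The closest work is that of Barbier, Ko and Rahman \cite{BKR}, whose multiscale cavity method needs only thermal concentration and only a scalar strength $\eps$. For centered i.i.d.\ priors with finite fourth moment, and channels acting entrywise on $X_0X_0^\T$, they prove that
\begin{equation}\label{BKRbound}
\frac1s\int_s^{2s}\E\big\langle\|R_{10}-\langle R_{10}\rangle\|_\F^2\big\rangle\,\de\eps\le\frac{CM^2}{\sqrt{Ns}} .
\end{equation}
This covers $M=\mathrm{o}(N^{1/4})$. In \cite[\S4.2]{BKR} they propose extending it to $M=\mathrm{o}(N)$, the range in which the model was predicted to behave as it does at rank one \cite{PBM}. The picture at linear rank is different \cite{BCKO}.

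Our goal is to find out in what form such an extension is true. It is false as stated: in the model \eqref{wigner}, the left-hand side of \eqref{BKRbound} is at least $cM^2/N$ for every non-degenerate prior and all $s\le1$. One could divide the squared norm by $M$, but that allows $\mathrm{o}(M)$ directions, for instance entire columns of the signal, to fluctuate at order one. To control every direction one needs the operator norm, and beyond rank $\sqrt N$ this cannot be reached through the Frobenius norm.

Our main result is that averaged thermal concentration nevertheless holds in operator norm whenever $M\ln^4(2M)=\mathrm{o}(Ns)$. It assumes only moment bounds on the signal, satisfied by the priors above, and nothing about the observation. We then show that there is little room around this statement. A Gaussian spiked Wigner model attains our rate up to the logarithm. For observations built from random codes, concentration in operator norm fails at rank of order $\sqrt{Ns}$ if one either drops the average or asks for quenched concentration. So the choice made in \cite{BKR}, to work with averaged thermal fluctuations, changes the exponent of the admissible rank. Finally, we find the sharp worst-case rates in Frobenius norm, with and without the average. We do not decide whether a logarithm is necessary in the main result, and we make no claim about the limiting free entropy.

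The proof of the main result starts from the following observation. If we weaken the side information on $m$ columns, then on average over $\eps$ the \emph{whole} posterior mean moves by only $\mathrm{O}(Nm)$ in squared Frobenius norm, however strongly the columns interact. We use this at every dyadic value of $m$, in the manner of the Rademacher--Menshov inequality. The unaveraged bound uses a second idea, which is to read part of the noise as a random perturbation of the SNR matrix. Several ingredients are borrowed: the integrated bound on the posterior covariance \cite{KM,Eldan,EAM}, integration by parts in the style of Ghirlanda and Guerra \cite{GG}, the second-order Stein identity \cite{Stein,BZ}, and the smoothness of Schatten norms \cite{BCL}. Our lower bounds adapt Mermin's classical form of the Bogoliubov inequality \cite{Mermin} and the finite-blocklength analysis of random codes \cite{PPV}.

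\section{Setting and main results}\label{s2}

\subsection{The inference problem and concentration in operator norm}\label{s2.1}

Let $1\le M\le N$. The signal is a random matrix $X_0\in\R^{N\times M}$, and an \emph{observation} is any random variable $Y$ on the same probability space. The data consist of $Y$ and the side information
\begin{equation}\label{side}
Y^{(\eps)}=\sqrt\eps\,X_0+\tZ,\qquad\eps>0,
\end{equation}
where $\tZ$ has i.i.d.\ standard Gaussian entries and is independent of $(X_0,Y)$. The bracket $\langle\,\cdot\,\rangle$ averages over replicas $X=X_1,X_2,\dots$ drawn independently from the posterior, and $\E$ averages over everything else. Given the data, $X_0$ is distributed as one more replica; this is the \emph{Nishimori identity}. With $R_{ab}=X_a^\T X_b/N$, the quantities of interest are
\[
V_\op(\eps):=\E\big\langle\|R_{10}-\langle R_{10}\rangle\|_\op^2\big\rangle,\qquad
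V_\F(\eps):=\E\big\langle\|R_{10}-\langle R_{10}\rangle\|_\F^2\big\rangle .
\]
They satisfy $V_\F/M\le V_\op\le V_\F$. We use two hypotheses, with a parameter $\kappa\ge1$:
\begin{enumerate}
\item[(H1)] $\E\|X_0\|_\F^4<\infty$ and $\E\|X_0\|_\op^2\le\kappa N$.
\item[(H2)] $\E\|(X_0^\T X_0/N-\kappa I)_+\|_\F^2\le\kappa^2M^2/N$, where $(\cdot)_+$ is the positive part of a symmetric matrix.
\end{enumerate}

\begin{theorem}[Thermal concentration in operator norm]\label{thm1}
Assume \textup{(H1)}. There is an absolute constant $C$ such that, for every observation $Y$ and every $s>0$,
\[
\frac1s\int_s^{2s}V_\op(\eps)\,\de\eps\le\frac{C\kappa M\ln^4(2M)}{Ns}.
\]
\end{theorem}

Some comments are in order.
\begin{enumerate}
\item If the entries of $X_0$ are i.i.d.\ and centered with finite fourth moment, then (H1) and (H2) hold with $\kappa$ depending only on that moment (Appendix~\ref{appA}). Our upper bounds thus cover the setting of \eqref{BKRbound}. They do not require independent entries, exchangeable columns, or concentration of the free energy.
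\item If $\kappa$ is fixed and $M\ln^4(2M)=\mathrm{o}(N)$, the bound vanishes along any sequence $s=s_N$ that tends to zero slowly enough.
\item Cavity computations center the overlap at $\langle R_{12}\rangle$, which is a function of the data. By Jensen's inequality and the Nishimori identity, this multiplies our upper bounds by at most $4$.
\end{enumerate}

\begin{remark}[Statistical meaning]
Let $\hX=\langle X\rangle$. Expanding the square and using the same two facts gives
\[
\E\sup_{\|v\|=1}\bigg(\frac{\|(X_0-\hX)v\|^2-\|X_0v\|^2+\|\hX v\|^2}{N}\bigg)^2\le4V_\op(\eps).
\]
Suppose that $V_\op$ is small and that $X_0^\T X_0/N$ is close to a known matrix in operator norm. Then the data reveal the error actually made in every direction at once, including directions chosen after seeing the data.
\end{remark}

\subsection{The Frobenius norm, with and without averaging}\label{s2.2}

\begin{theorem}[Thermal concentration in Frobenius norm]\label{thm2}
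Let $Y$ be any observation, and let $C$ denote constants depending only on $\kappa$. Under \textup{(H1)}, for every $s>0$,
\begin{equation}\label{Favg}
\frac1s\int_s^{2s}V_\F(\eps)\,\de\eps\le\frac{CM^2}{Ns}.
\end{equation}
Under \textup{(H1)} and \textup{(H2)}, for every $0<\eps\le2$,
\begin{equation}\label{Fpt}
V_\F(\eps)\le C\min\Big\{M,\ \frac{M}{\sqrt{N\eps}}+\frac{M^2}{N\eps}\Big\}.
\end{equation}
\end{theorem}

Thus $M=\mathrm{o}(\sqrt{N\eps})$ suffices for concentration in both norms without any average, even if $\eps$ sits at a phase transition.

\subsection{Lower bounds and the resulting thresholds}\label{s2.3}

The first obstructions occur in the model studied in \cite{BKR}.

\begin{theorem}[Lower bounds for the spiked Wigner model]\label{thm3}
Let $Y$ be given by \eqref{wigner}, let the entries of $X_0$ be i.i.d.\ with law $\pP_X$, and let $0<\eps\le2$.
\begin{enumerate}
\item[(a)] If $\pP_X$ is centered, is not a point mass, and has finite fourth moment, there is $c=c(\pP_X,\lambda)>0$ such that $V_\F(\eps)\ge cM^2/N$ and $V_\op(\eps)\ge cM/N$.
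\item[(b)] If $\pP_X=\mathcal N(0,1)$, $\lambda>4$ and $M\ge2$, there is $c=c(\lambda)>0$ such that
\[
V_\F(\eps)\ge c\min\Big\{M,\frac{M^2}{N\eps}\Big\},\qquad V_\op(\eps)\ge c\min\Big\{1,\frac{M}{N\eps}\Big\}.
\]
\end{enumerate}
\end{theorem}

The next two examples observe each column separately and depend on $N,M,s$. They belong to the setting of Theorem~\ref{thm1}, but they are not entrywise channels on $X_0X_0^\T$.

\begin{theorem}[Two barriers at rank $\sqrt{Ns}$]\label{thm4}
There are absolute constants $c,n_0>0$ and $s_0\in(0,1)$ with the following property. Let $n_0/N\le s\le s_0$, and let $X_0$ have i.i.d.\ uniform $\pm1$ entries.
\begin{enumerate}
\item[(a)] There is an observation for which, at the single value $\eps=s$,
\[
V_\F(s)\ge\frac{cM}{\sqrt{Ns}},\qquad V_\op(s)\ge c\min\Big\{1,\frac{M}{\sqrt{Ns}}\Big\}.
\]
\item[(b)] If $M\ge2\sqrt{Ns}$, there is an observation for which
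\[
\E\big\langle\|R_{10}-\E\langle R_{10}\rangle\|_\op^2\big\rangle\ge\frac1{128}\qquad\text{for all }\eps\in[s,2s].
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Worst-case rates]\label{cor}
Let $2\le M\le N$ and $n_0/N\le s\le s_0$. Take the supremum over all observations and over the standard Gaussian and uniform $\pm1$ priors. Up to absolute constants, the result is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
&Averaged over $\eps\in[s,2s]$&At $\eps=s$\\
\midrule
$V_\F$&$\min\{M,\frac{M^2}{Ns}\}$&$\min\{M,\frac{M}{\sqrt{Ns}}+\frac{M^2}{Ns}\}$\\
$V_\op$&$\min\{1,\frac{M}{Ns}\}$, within a factor $\ln^4(2M)$&$\min\{1,\frac{M}{\sqrt{Ns}}\}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
Combine the four theorems with $V_\op\le V_\F$ and $V_\op\le4\E\|X_0\|_\op^4/N^2$. The last quantity is bounded for these two priors.
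\end{proof}

Section~\ref{s3} reduces the upper bounds to the study of $\hX^\T(X_0-\hX)$ and proves \eqref{Favg}. Theorem~\ref{thm1} is proved in Section~\ref{s4}, inequality \eqref{Fpt} in Section~\ref{s5}, and the lower bounds in Section~\ref{s6}.

\section{Prerequisites: Free entropy and integration by parts}\label{s3}

We first recall the derivatives of the free entropy and then prove two inequalities that hold at each value of $\eps$. Hypothesis (H1) is in force throughout. Posterior moments are smooth functions of the side information, and the finite fourth moment justifies each integration by parts below. We write $A\cdot B=\Tr A^\T B$, and $e_1,\dots,e_M$ for the standard basis of $\R^M$.

\subsection{Notation and standard facts}\label{s3.1}

Set $\hX=\langle X\rangle$ and $\Delta_a=X_a-\hX$ for $a=0,1,2$. Let $\Sigma^{k\ell}\in\R^{N\times N}$ be the posterior covariance between columns $k$ and $\ell$ of $X$, and define
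\[
\Sigma:=\sum_{k}\Sigma^{kk}=\langle\Delta_1\Delta_1^\T\rangle,\qquad\chi:=\sum_{k,\ell}\E\|\Sigma^{k\ell}\|_\F^2 .
\]
The matrix $N(R_{10}-\langle R_{10}\rangle)$ is the transpose of $X_0^\T\Delta_1$. Since $\langle XX^\T\rangle=\hX\hX^\T+\Sigma$, the Nishimori identity gives
\begin{equation}\label{VF}
N^2V_\F=\E\Tr(X_0X_0^\T\Sigma)=\E\|\hX^\T\Delta_0\|_\F^2+\E\|\Sigma\|_\F^2 .
\end{equation}

Although our theorems concern scalar side information, the proofs also use $X_0h^{1/2}+\tZ$ with a positive semidefinite $M\times M$ SNR matrix $h$. We then write $\hX_h$, $\chi(h)$ and $V_\F(h)$. Two independent channels with SNRs $h$ and $h'$ are equivalent to a single one with SNR $h+h'$. Define the free entropy
\[
f(h):=\tfrac12\E\Tr(X_0hX_0^\T)-I(X_0;X_0h^{1/2}+\tZ\mid Y).
\]
We apply the gradient and Hessian formulae for Gaussian channels \cite{PP,RPD} conditionally on $Y$; see also \cite[\S2]{Reeves}. They state that $f$ is twice continuously differentiable at positive definite $h$ and that, for symmetric $A$,
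\begin{equation}\label{derivs}
Df(h)[A]=\tfrac12\E\Tr(\hX A\hX^\T),\qquad D^2f(h)[A,A]=\tfrac12\E\big\langle(\Tr A\Delta_2^\T\Delta_1)^2\big\rangle .
\end{equation}
In particular, $2Df(h)[I]=\E\|\hX_h\|_\F^2\in[0,\kappa NM]$ and $2D^2f(h)[I,I]=\chi(h)$, so
\begin{equation}\label{budget}
\int_0^\infty\chi(h+\tau I)\,\de\tau\le\kappa NM .
\end{equation}

Finally, let $D$ be a fixed matrix and $\xi$ a standard Gaussian matrix with $m$ columns. The Chevet--Gordon inequality \cite{Gordon} gives $\E\|D^\T\xi\|_\op\le\|D\|_\F+\sqrt m\|D\|_\op$, and the Gaussian Poincar\'e inequality bounds the variance by $\|D\|_\op^2$. Hence
\begin{equation}\label{chevet}
\E\|D^\T\xi\|_\op^2\le2\|D\|_\F^2+3m\|D\|_\op^2 .
\end{equation}

\subsection{Replacing the signal by the posterior mean}\label{s3.2}

For an even integer $p\ge2$, let $\|H\|_p=(\Tr(H^\T H)^{p/2})^{1/p}$ be the Schatten norm. For a random matrix, put $\nn{H}_p=(\E\langle\|H\|_p^2\rangle)^{1/2}$.

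\begin{lemma}[Reduction to the posterior mean]\label{lem1}
For every $\eps>0$,
\[
\nn{X_0^\T\Delta_1}_p\le\frac{2}{\sqrt\eps}\nn{X_0^\T\tZ}_p+8p\,\nn{\hX^\T\Delta_0}_p .
\]
\end{lemma}

\begin{proof}
\textit{Step 1: A smooth test function.} For $\eta>0$, let $\varphi(H)=\frac12(\eta+\|H\|_p^p)^{2/p}$. This function is smooth. It is also convex, because $\sqrt{2\varphi}$ is the $\ell^p$ norm of $(\eta^{1/p},\|H\|_p)$.

The polynomial $\|H\|_p^p$ is the trace of a product of $p$ factors linear in $H$. By H\"older's inequality, its first and second derivatives in direction $U$ are bounded in absolute value by $p\|H\|_p^{p-1}\|U\|_p$ and $p(p-1)\|H\|_p^{p-2}\|U\|_p^2$. Using the concavity of $x\mapsto x^{2/p}$, and the Cauchy--Schwarz inequality for the form $D^2\varphi$, we obtain
\begin{equation}\label{smooth}
|D\varphi(H)[U]|\le\|H\|_p\|U\|_p,\qquad|D^2\varphi(H)[U,U']|\le(p-1)\|U\|_p\|U'\|_p .
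\end{equation}
Moreover, $D\varphi(H)[H]$ increases to $\|H\|_p^2$ as $\eta\downarrow0$.

\textit{Step 2: Integration by parts.} Take
\[
H=X_0^\T X_1-\hX^\T\hX=X_0^\T\Delta_1+\Delta_0^\T\hX .
\]
At fixed $(X_0,Y)$, integration by parts turns the factor $(X_0^\T\tZ)_{k\ell}$ into the operator $\partial_{k\ell}=\sum_i(X_0)_{ik}\,\partial/\partial\tZ_{i\ell}$. If $g$ does not depend on $\tZ$, then $\partial_{k\ell}\langle g(X_1)\rangle=\sqrt\eps\langle g(X_1)(X_0^\T\Delta_1)_{k\ell}\rangle$. In particular, $\partial_{k\ell}\hX=\sqrt\eps\langle\Delta_2(X_0^\T\Delta_2)_{k\ell}\rangle$. Differentiating both the bracket and the term $\hX^\T\hX$ inside $H$ gives
\begin{multline}\label{IBP}
\frac1{\sqrt\eps}\E\big\langle D\varphi(H)[X_0^\T\tZ]\big\rangle
=\E\big\langle D\varphi(H)[X_0^\T\Delta_1]\big\rangle\\
-\E\big\langle D^2\varphi(H)[X_0^\T\Delta_2,\ \hX^\T\Delta_2+\Delta_2^\T\hX]\big\rangle .
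\end{multline}

\textit{Step 3: Conclusion.} Write $u=\nn{H}_p$, $v=\nn{\hX^\T\Delta_0}_p=\nn{\hX^\T\Delta_2}_p$ and $z=\eps^{-1/2}\nn{X_0^\T\tZ}_p$. Since $X_0^\T\Delta_1=H-\langle H\rangle$, we have $\nn{X_0^\T\Delta_1}_p\le2u$. By \eqref{smooth} and \eqref{IBP},
\[
\E\big\langle D\varphi(H)[H]\big\rangle\le uz+(p-1)(2u)(2v)+uv .
\]
Letting $\eta\downarrow0$ yields $u\le z+4pv$, which proves the lemma.
\end{proof}

\subsection{The fluctuation of a single column}\label{s3.3}

The second-order Stein identity \cite{Stein,BZ} concerns $\xi\sim\mathcal N(0,I_N)$ and a smooth $g:\R^N\to\R^N$ such that $g(\xi)$ and $\nabla g(\xi)$ are square integrable. It states that
\begin{equation}\label{stein}
\E(\xi\cdot g-\operatorname{div}g)^2=\E\|g\|^2+\E\Tr[(\nabla g)^2]\le\E\|g\|^2+\E\|\nabla g\|_\F^2 .
\end{equation}

\begin{lemma}[One-column bound]\label{lem2}
Let $a>0$. Suppose that the data consist of $\sqrt a\,X_0e_k+\xi$ and a variable $Y'$, where $\xi\sim\mathcal N(0,I_N)$ is independent of $(X_0,Y')$. Let $D=\hX-D'$, with $D'$ a square-integrable function of $Y'$. Then
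\[
\E\|D^\T\Delta_0e_k\|^2\le\frac1a\E\|D\|_\F^2+\sum_\ell\E\|\Sigma^{\ell k}\|_\F^2 .
\]
\end{lemma}

\begin{proof}
At fixed $(X_0,Y')$, view $g=De_\ell$ as a function of $\xi$. Its Jacobian is $\sqrt a\,\Sigma^{\ell k}$. The variable $\zeta=\xi\cdot g-\operatorname{div}g$ equals $-\sqrt a\,g\cdot X_0e_k$ plus a function of the data. Subtracting its conditional expectation given the data therefore leaves $-\sqrt a\,g\cdot\Delta_0e_k$. By \eqref{stein},
\[
a\,\E(g\cdot\Delta_0e_k)^2\le\E\zeta^2\le\E\|De_\ell\|^2+a\,\E\|\Sigma^{\ell k}\|_\F^2 .
\]
Now sum over $\ell$.
\end{proof}

\begin{proposition}[Frobenius bound in terms of $\chi$]\label{prop1}
There is an absolute constant $C$ such that, whenever $h\succeq\eps I$,
\[
N^2V_\F(h)\le C\Big(\frac{\kappa NM^2}{\eps}+\chi(h)\Big).
\]
\end{proposition}

\begin{proof}
We may include a channel of SNR $h-\eps I$ in $Y$ and so assume that $h=\eps I$. Apply Lemma~\ref{lem2} with $a=\eps$ and $D'=0$, and sum over $k$. This gives $\E\|\hX^\T\Delta_0\|_\F^2\le\kappa NM^2/\eps+\chi$. Also $\E\|X_0^\T\tZ\|_\F^2=M\E\|X_0\|_\F^2\le\kappa NM^2$. Conclude by Lemma~\ref{lem1} with $p=2$.
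\end{proof}

Integrating over $\eps\in[s,2s]$ and using \eqref{budget} proves \eqref{Favg}.

\section{Treatment of the operator norm: A dyadic leave-out argument}\label{s4}

By Lemma~\ref{lem1}, we have to bound $\|\hX^\T\Delta_0\|_\op$. Given the data, $\Delta_0$ is a multiple of the centered noise. If $\hX$ were independent of that noise, \eqref{chevet} would finish the proof. We create such independence by hiding part of the side information on blocks of columns.

\subsection{The cost of hiding a block of columns}\label{s4.1}

Fix $s>0$, put $a=s/2$, and write $\Eb=\frac1s\int_s^{2s}\de\eps\,\E$. For $\eps\in[s,2s]$, replace \eqref{side} by the equivalent pair of independent channels
\[
\sqrt{\eps-a}\,X_0+\tZ',\qquad\sqrt a\,X_0+\xi .
\]
For $S\subseteq[M]=\{1,\dots,M\}$, let $P_S$ be the projection of $\R^M$ onto the coordinates in $S$. Let $\mathcal F_S$ be generated by $Y$, the first channel, and the columns of the second channel that lie outside $S$. Set $\hX^S=\E[X_0\mid\mathcal F_S]$. This is the posterior mean at SNR $\eps I-aP_S$, and $\mathcal F_S$ is independent of $\xi P_S$.

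\begin{lemma}[Stability of the posterior mean]\label{lem3}
For every $S\subseteq[M]$,
\[
\Eb\|\hX-\hX^S\|_\F^2\le\tfrac12\kappa N|S| .
\]
\end{lemma}

\begin{proof}
Let $\psi(\eps)=f(\eps I)-f(\eps I-aP_S)$. Integrating the first formula of \eqref{derivs} in the direction $P_S$ and using Jensen's inequality gives
\[
0\le\psi(\eps)\le\tfrac a2\E\|X_0P_S\|_\F^2\le\tfrac a2\kappa N|S| .
\]
The same formula in the direction $I$ gives
\[
2\psi'(\eps)=\E\|\hX\|_\F^2-\E\|\hX^S\|_\F^2=\E\|\hX-\hX^S\|_\F^2,
\]
because $\hX^S=\E[\hX\mid\mathcal F_S]$. The quantity to be bounded is thus $2(\psi(2s)-\psi(s))/s$, which is at most $a\kappa N|S|/s$.
\end{proof}

\subsection{Summing over scales}\label{s4.2}

For a block of size $m$, the lemma makes both terms of \eqref{chevet} of order $Nm$. There are about $M/m$ such blocks, so each scale contributes $\mathrm{O}(NM/s)$.

\begin{proposition}[Dyadic bound]\label{prop2}
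With $J=\lceil\log_2M\rceil$,
\[
\Eb\|\hX^\T\Delta_0\|_\op^2\le112\,(J+2)^2\,\frac{\kappa NM}{s}.
\]
\end{proposition}

\begin{proof}
\textit{Step 1: Decomposition.} Choose partitions $\mathcal P_0,\dots,\mathcal P_J$ of $[M]$ such that $\mathcal P_0$ has one block, $\mathcal P_J$ consists of singletons, and each block of $\mathcal P_{j-1}$ is the union of at most two blocks of $\mathcal P_j$. For $j\ge1$ and $S\in\mathcal P_j$, let $S^+$ be the block of $\mathcal P_{j-1}$ containing $S$. Set
\[
D_{0,[M]}=\hX^{[M]},\qquad D_{j,S}=\hX^S-\hX^{S^+}\quad(j\ge1).
\]
Each $D_{j,S}$ is $\mathcal F_S$-measurable. For each column $k$, telescope along the blocks that contain $k$. This gives $\hX^\T\Delta_0=A_0+\dots+A_J+A_*$, where
\[
A_j=\sum_{S\in\mathcal P_j}D_{j,S}^\T\Delta_0P_S,\qquad A_*=\sum_{k=1}^M(\hX-\hX^{\{k\}})^\T\Delta_0P_{\{k\}} .
\]

\textit{Step 2: One scale.} The summands of $A_j$ occupy disjoint sets of columns, so
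\[
\|A_j\|_\op^2=\|A_jA_j^\T\|_\op\le\sum_{S\in\mathcal P_j}\|D_{j,S}^\T\Delta_0P_S\|_\op^2 .
\]
Now $\sqrt a\,\Delta_0=\E[\xi\mid\mathcal F_\emptyset]-\xi$, and $D_{j,S}$ is $\mathcal F_\emptyset$-measurable. We apply Jensen's inequality, and then \eqref{chevet} conditionally on $\mathcal F_S$:
\begin{equation}\label{block}
\E\|D_{j,S}^\T\Delta_0P_S\|_\op^2\le\frac4a\E\|D_{j,S}^\T\xi P_S\|_\op^2\le\frac8s\Big(2\E\|D_{j,S}\|_\F^2+3|S|\,\E\|D_{j,S}\|_\op^2\Big).
\end{equation}
By (H1), $\E\|D_{j,S}\|_\op^2\le4\kappa N$. For $j\ge1$ we have $D_{j,S}=\E[\hX-\hX^{S^+}\mid\mathcal F_S]$, so Lemma~\ref{lem3} yields
\[
\sum_{S\in\mathcal P_j}\Eb\|D_{j,S}\|_\F^2\le\frac{\kappa N}{2}\sum_{S\in\mathcal P_j}|S^+|\le\kappa NM .
\]
For $j=0$ the bound $\kappa NM$ follows directly from (H1). Summing \eqref{block} over $S$ gives $\Eb\|A_j\|_\op^2\le112\kappa NM/s$.

\textit{Step 3: The remainder.} Apply Lemma~\ref{lem2} to column $k$ of the second channel, with $D'=\hX^{\{k\}}$, and sum over $k$. By Lemma~\ref{lem3} and \eqref{budget},
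\[
\Eb\|A_*\|_\F^2\le\frac1a\sum_k\Eb\|\hX-\hX^{\{k\}}\|_\F^2+\frac1s\int_s^{2s}\chi(\eps I)\,\de\eps\le\frac{2\kappa NM}{s}.
\]
Minkowski's inequality over the $J+2$ terms completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
Let $p$ be the smallest even integer that is at least $\max\{2,\ln M\}$. On $M\times M$ matrices, $\|\cdot\|_\op\le\|\cdot\|_p\le e\|\cdot\|_\op$. By \eqref{chevet} and (H1), $\E\|X_0^\T\tZ\|_\op^2\le5\kappa NM$. Lemma~\ref{lem1} therefore gives
\[
N^2V_\op(\eps)\le C\Big(\frac{\kappa NM}{\eps}+p^2\,\E\|\hX^\T\Delta_0\|_\op^2\Big).
\]
Average over $\eps$ and apply Proposition~\ref{prop2}. Both $p$ and $J+2$ are at most $C\ln(2M)$.
\end{proof}

\section{Removal of the average: Noise as a random SNR}\label{s5}

One integration by parts, of the kind used by Schwartz and Soffer for random field models \cite{SS}, gives $N^2V_\F=\eps^{-1/2}\E[X_0^\T\hX\cdot X_0^\T\tZ]$. The Cauchy--Schwarz inequality then bounds $V_\F$ by $CM^{3/2}/\sqrt{N\eps}$, which stops at rank $N^{1/3}$. To reach the sharp bound, we dominate $V_\F$ by a difference of free entropies. That difference is Lipschitz in the SNR, so it can be compared with its own average over a short interval. In this section, $C$ depends only on $\kappa$.

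\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
It remains to prove \eqref{Fpt}. By the Cauchy--Schwarz inequality, the Nishimori identity and (H2),
\[
V_\F\le N^{-2}\E\langle\Tr X_0X_0^\T X_1X_1^\T\rangle\le\E\|X_0^\T X_0/N\|_\F^2\le4\kappa^2M .
\]
Put $t=\eps/2\le1$. If $M>Nt$, this bound already implies \eqref{Fpt}, so assume that $M\le Nt$. Let $B$ be an independent $M\times M$ matrix with i.i.d.\ $\mathcal N(0,1/N)$ entries. Set $L=\sqrt t\,I+B$ and
\[
\Psi(\tau):=\E f(\tau I+LL^\T)-f(\tau I+tI),\qquad\tau\ge t .
\]

\textit{Step 1: $\Psi(t)$ controls $V_\F(\eps)$.} Split the side information into two channels of SNR $t$. Let $\nu$ be the law of $X_0$ given $Y$ and the first channel. Write $y_0=\sqrt t\,X_0+\tZ$ for the second channel, and define the convex function
\[
\Phi(y)=\ln\int e^{\sqrt t\,y\cdot X-t\|X\|_\F^2/2}\,\de\nu(X).
\]
Let $\gamma$ be the standard Gaussian measure on $\R^{N\times M}$, so that $\int e^\Phi\de\gamma=1$.

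For fixed $L$, consider the conditional law of $y_L=X_0L+\tZ$ given $Y$ and the first channel. The channel $y_L$ has SNR $LL^\T$. By the chain rule for mutual information, the expected relative entropy of this law with respect to $\gamma$ is $f(tI+LL^\T)-f(tI)$. Gibbs' inequality thus gives
\[
\E[\Phi(y_L)\mid L]\le f(tI+LL^\T)-f(tI).
\]
Equality holds at $L=\sqrt t\,I$, where $e^\Phi$ is the true density. Hence $\Psi(t)\ge\E\Phi(y_L)-\E\Phi(y_0)$.

Given $X_0$, the matrix $X_0B+\tZ$ has the same law as $\tZ+G\tZ$, where $G=(I+X_0X_0^\T/N)^{1/2}-I$. Convexity of $\Phi$ and integration by parts now give
\begin{equation}\label{Psilow}
\Psi(t)\ge\E[\Phi(y_0+G\tZ)-\Phi(y_0)]\ge\sqrt t\,\E[\hX\cdot G\tZ]=t\,\E\Tr(G\Sigma),
\end{equation}
with $\hX$ and $\Sigma$ taken at total SNR $\eps$. For all $x\ge0$,
\[
x\le(1+\sqrt{1+\kappa})(\sqrt{1+x}-1)+(x-\kappa)_+ .
\]
Apply this to the eigenvalues of $X_0X_0^\T/N$ and take the expected trace against $\Sigma$. By \eqref{VF}, \eqref{Psilow} and (H2),
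\[
NV_\F(\eps)\le\frac{C\Psi(t)}{t}+\frac{\kappa M}{\sqrt N}\cdot N\sqrt{V_\F(\eps)} .
\]
It follows that
\begin{equation}\label{VPsi}
V_\F(\eps)\le\frac{C\Psi(t)}{Nt}+\frac{\kappa^2M^2}{N}.
\end{equation}

\textit{Step 2: The average of $\Psi$.} Let $g_\tau(L)=f(\tau I+LL^\T)$ and $L_r=\sqrt t\,I+\sqrt r\,B$. Gaussian interpolation gives
\[
\Psi(\tau)=\frac1{2N}\int_0^1\E\sum_{k,\ell}\frac{\partial^2g_\tau}{\partial L_{k\ell}^2}(L_r)\,\de r .
\]
The first and second derivatives of $LL^\T$ in $L_{k\ell}$ are $e_k(Le_\ell)^\T+(Le_\ell)e_k^\T$ and $2e_ke_k^\T$. So at fixed $L$, with all posterior quantities taken at $h=\tau I+LL^\T\succeq tI$, formula \eqref{derivs} gives
\begin{align*}
\sum_{k,\ell}\frac{\partial^2g_\tau}{\partial L_{k\ell}^2}(L)
&=M\E\|\hX\|_\F^2+\tfrac12\E\big\langle\|(\Delta_2^\T\Delta_1+\Delta_1^\T\Delta_2)L\|_\F^2\big\rangle\\
&\le\kappa NM^2+2\|L\|_\op^2\,\E\|\Sigma\|_\F^2\\
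&\le\kappa NM^2+C\|L\|_\op^2\Big(\frac{NM^2}{t}+\chi(\tau I+LL^\T)\Big).
\end{align*}
The second line uses $\langle\|\Delta_2^\T\Delta_1\|_\F^2\rangle=\|\Sigma\|_\F^2$, and the third uses \eqref{VF} and Proposition~\ref{prop1}. By \eqref{chevet}, $\E\|L_r\|_\op^2\le2t+10M/N\le12t$. Integrating over $\tau$ at fixed $L_r$ and using \eqref{budget}, we find for every $w>0$ that
\[
\frac1w\int_t^{t+w}\Psi(\tau)\,\de\tau\le C\Big(M^2+\frac{Mt}{w}\Big).
\]

\textit{Step 3: Conclusion.} By \eqref{derivs}, $|\Psi'|\le\kappa NM/2$. Hence $\Psi(t)\le C(M^2+Mt/w+NMw)$. The choice $w=\sqrt{t/N}$ gives $\Psi(t)\le C(M^2+M\sqrt{Nt})$. Inserting this into \eqref{VPsi} and using $t\le1$ proves \eqref{Fpt}.
\end{proof}

\section{The obstructions: Rotations and phase coexistence}\label{s6}

The two terms in \eqref{Fpt} have different sources. The term $M^2/(N\eps)$ comes from rotations of the signal, which only the side information can fix. The term $M/\sqrt{N\eps}$ comes from columns that sit at a first-order phase transition.

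\subsection{The spiked Wigner model}\label{s6.1}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}}]
Since $V_\op\ge V_\F/M$, it suffices to treat $V_\F$.

\textit{Part (a).} By \eqref{VF}, $N^2V_\F\ge\E\|\Sigma\|_\F^2\ge(\E\Tr\Sigma)^2/N$. Here $\E\Tr\Sigma$ is the sum of the minimum mean-square errors of the $NM$ entries. Fix an entry $x=(X_0)_{ik}$ and reveal all the others, which can only lower its error. Let $\rho=\E x^2$. With probability at least $1/2$ we have $\sum_{j\ne i}(X_0)_{jk}^2\le2\rho N$. On this event, the data are at most as informative about $x$ as the pair
\[
\big(\sqrt{2+2\lambda\rho}\,x+z,\ \sqrt\lambda\,x^2+z'\big),\qquad z,z'\text{ independent standard Gaussians}.
\]
The error $m_0$ for this pair depends only on $\pP_X$ and $\lambda$. It is positive, because the posterior is equivalent to $\pP_X$. Thus $\E\Tr\Sigma\ge NMm_0/2$, and $V_\F\ge m_0^2M^2/(4N)$.

\textit{Part (b).} Let $q=\E\|\hX\|_\F^2/(NM)$. We prove one bound that is useful for large $q$ and one that is useful for small $q$.

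The posterior density is proportional to $\omega(X)e^{\sqrt\eps\,Y^{(\eps)}\cdot X}$, where $\omega(XO)=\omega(X)$ for every orthogonal $O$. Let $\Omega$ be antisymmetric. In the integral defining $\langle\hX\Omega\cdot(X-\hX)\rangle$, change variables by $X\mapsto Xe^{\theta\Omega}$ and differentiate at $\theta=0$. This gives
\begin{equation}\label{ward}
\|\hX\Omega\|_\F^2=-\sqrt\eps\,\big\langle(\Omega\cdot\hX^\T\Delta_1)(Y^{(\eps)}\cdot X\Omega)\big\rangle .
\end{equation}
Since $X_0\cdot X_0\Omega=0$, the Nishimori identity shows that
\[
\E\langle(Y^{(\eps)}\cdot X\Omega)^2\rangle=\E(\tZ\cdot X_0\Omega)^2=\E\|X_0\Omega\|_\F^2 .
\]
Now let $\Omega$ run over $e_ke_\ell^\T-e_\ell e_k^\T$ for $k<\ell$. Then $\sum\Omega\Omega^\T=(M-1)I$, and $\sum(\Omega\cdot A)^2\le2\|A\|_\F^2$ for any $A$. Sum the expectation of \eqref{ward} and apply the Cauchy--Schwarz inequality and \eqref{VF}. The result is $((M-1)NMq)^2\le\eps\cdot2N^2V_\F\cdot(M-1)NM$, that is,
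\begin{equation}\label{goldstone}
V_\F\ge\frac{M(M-1)q^2}{2N\eps}.
\end{equation}

For the second bound, let $\Pi$ project onto the top $M$ eigenvectors of $Y$, and let $\Pi_0$ project onto the column space of $X_0$. Then $\E\Tr\Pi Y\ge\E\Tr\Pi_0Y=M\sqrt{\lambda N}$. Also $\E\Tr\Pi Z\le2M\sqrt N$, since the largest eigenvalue of $Z$ has mean at most $2\sqrt N$ \cite{DS}. With $\beta=1-2/\sqrt\lambda>0$, it follows that
\[
\E\Tr(\Pi\langle XX^\T\rangle)=\E\Tr(\Pi X_0X_0^\T)\ge\beta NM .
\]
As $\|\Pi\|_\F^2=M$, the Cauchy--Schwarz inequality gives
\[
\beta^2N^2M\le\E\|\langle XX^\T\rangle\|_\F^2=N^2V_\F+\E\|X_0^\T\hX\|_\F^2 .
\]
By H\"older's inequality and Gaussian moment bounds, the last term is at most
\[
(\E\|X_0\|_\op^8)^{1/4}(\E\|\hX\|_\F^4)^{1/4}(\E\|\hX\|_\F^2)^{1/2}\le CN^2M\sqrt q ,
\]
with $C$ absolute. So either $V_\F\ge\beta^2M/2$, or $\sqrt q\ge\beta^2/(2C)$. In the second case, \eqref{goldstone} gives $V_\F\ge cM^2/(N\eps)$.
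\end{proof}

\subsection{A random code at its decoding threshold}\label{s6.2}

We first construct one column. Let $\mathcal I(t)$ be the mutual information of the scalar Gaussian channel with SNR $t$ and uniform $\pm1$ input. Its derivative is continuous, is at most $1/2$, and equals $1/2$ at zero. Fix $s_0\le1/24$ such that $\mathcal I'\ge1/4$ on $[0,4s_0]$.

Given $s\le s_0$, set $K=\lceil e^{N\mathcal I(3s)}\rceil$. Draw a list $z_1,\dots,z_K$ independently and uniformly from $\{\pm1\}^N$, and draw an independent uniform index $j_0$. The signal is $x_0=z_{j_0}$, which is uniform on $\{\pm1\}^N$. The data are the list and $y=\sqrt t\,x_0+\xi$, with $\xi$ standard Gaussian. Let $p_j$ be the posterior probability of the index $j$, and put
\[
\pi(t)=\E p_{j_0}=\E\sum_jp_j^2 .
\]
Let $\mathcal B$ be the event that $z_j\cdot x_0>N/2$ for some $j\ne j_0$. Hoeffding's inequality gives
\begin{equation}\label{bad}
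\pP(\mathcal B)\le Ke^{-N/8}\le2e^{-N/16}.
\end{equation}

\begin{lemma}[The transition window]\label{lem4}
There is an absolute constant $b\ge1$ such that, if $Ns\ge b^2$, there are $t_1,t_2\in[2s,4s]$ with
\[
\E[p_{j_0}(1-p_{j_0})]\ge\frac1{16b\sqrt{Ns}}\ \text{ at }t=t_1,\qquad\pi(t_2)=\frac12 .
\]
Moreover, $|\pi(t)-\pi(t')|\le\sqrt N\,|\sqrt t-\sqrt{t'}|$ for all $t,t'\ge0$.
\end{lemma}

\begin{proof}
\textit{Step 1: Locating the transition.} Define
\[
\iota_j=\sqrt t\,y\cdot z_j-\sum_{i=1}^N\ln\cosh(\sqrt t\,y_i),\qquad\mathcal L=\frac1K\sum_je^{\iota_j},
\]
so that $p_j=e^{\iota_j}/(K\mathcal L)$. The variable $\iota_{j_0}$ is a sum of $N$ independent copies of $u-\ln\cosh u$ with $u\sim\mathcal N(t,t)$. It has mean $N\mathcal I(t)$ and, by the Gaussian Poincar\'e inequality, variance at most $4Nt$.

For $j\ne j_0$, the conditional mean of $e^{\iota_j}$ given $(j_0,x_0,y)$ is $1$. Jensen's inequality thus gives
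\[
\pi(t)\ge\E\frac1{1+Ke^{-\iota_{j_0}}}\ge\frac{\pP(\iota_{j_0}\ge\ln K+3)}{1+e^{-3}} .
\]
On the other hand, $\mathcal L$ is the density of the joint law of the list and $y$ with respect to the product of their marginals. Hence $\pP(\mathcal L\le e^{-r})\le e^{-r}$ for $r\ge0$, and
\[
\pi(t)\le\pP(\iota_{j_0}\ge\ln K-6)+2e^{-3}.
\]
Let $t_\pm=3s\pm b\sqrt{s/N}$, which lie in $[2s,4s]$. At these points $\iota_{j_0}$ has standard deviation at most $4\sqrt{Ns}$, while $\pm(N\mathcal I(t_\pm)-\ln K)\ge\frac b4\sqrt{Ns}-\ln2$. For $b$ large enough, Chebyshev's inequality gives $\pi(t_-)\le1/4$ and $\pi(t_+)\ge3/4$.

\textit{Step 2: Coexistence.} Let $\hat x=\sum_jp_jz_j$. When the channel is run in continuous time, the filtering equation reads $\de p_j=p_j(z_j-\hat x)\cdot\de W_t$ for a standard Brownian motion $W$; see \cite{EAM}. Since $\|z_j-\hat x\|\le2\sqrt N(1-p_j)$, It\^o's formula gives
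\[
\pi'(t)=\E\sum_jp_j^2\|z_j-\hat x\|^2\le4N\,\E[p_{j_0}(1-p_{j_0})].
\]
The mean value theorem provides $t_1\in[t_-,t_+]$ with $\pi'(t_1)\ge\sqrt{N/s}/(4b)$. The intermediate value theorem provides $t_2$.

\textit{Step 3: Regularity.} The number $\pi(t)$ is the maximum of $\E[2r_{j_0}-\sum_jr_j^2]$ over probability vectors $r$ computed from the data, and the payoff lies in $[-1,1]$. By Pinsker's inequality, the joint laws of $j_0$ and the data at $t$ and $t'$ are within total variation distance $\frac12\sqrt N|\sqrt t-\sqrt{t'}|$. The last claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm4}}]
Choose $n_0\ge b^2$ such that $2e^{-N/16}\le1/(32b\sqrt N)$ for all $N\ge n_0$. Let the columns of $X_0$ be independent copies of $x_0$, each with its own list. The observation $Y$ consists of the $M$ lists and, for each $k$, an independent Gaussian channel of SNR $\tau_k\ge0$ on column $k$. The posterior factorizes over columns, and column $k$ is seen at total SNR $\tau_k+\eps$.

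\textit{Part (a).} Take $\tau_k=t_1-s$ for all $k$, and $\eps=s$. Suppose that, in column $k$, the first replica picks the true index, the second does not, and $\mathcal B$ fails. Then $(R_{10}-R_{20})_{kk}\ge1/2$. By Lemma~\ref{lem4} and \eqref{bad}, this event has probability at least $\eta=1/(32b\sqrt{Ns})$, and these events are independent for different $k$. Therefore
\begin{align*}
2V_\F(s)&=\E\langle\|R_{10}-R_{20}\|_\F^2\rangle\ge\tfrac14M\eta,\\
4V_\op(s)&\ge\E\langle\|R_{10}-R_{20}\|_\op^2\rangle\ge\tfrac14\big(1-(1-\eta)^M\big)\ge\tfrac18\min\{1,M\eta\}.
\end{align*}

\textit{Part (b).} Take $\tau_k=t_2-s-ks/M\ge0$, which spreads the transitions over $[s,2s]$. For any $\eps$ in that interval, some column $k$ has total SNR $t\ge s$ with $|t-t_2|\le s/M$. By Lemma~\ref{lem4},
\[
|\pi(t)-\tfrac12|\le\frac{\sqrt{Ns}}{2M}\le\frac14 .
\]
So $(R_{10})_{kk}=1$ with probability at least $1/4$. By \eqref{bad}, $(R_{10})_{kk}\le1/2$ with probability at least $1/8$. The variance of this entry under $\E\langle\,\cdot\,\rangle$ is thus at least $\frac14\cdot\frac18\cdot\frac14$, and the operator norm dominates any entry.
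\end{proof}

\begin{remark}
The failure in part (b) is not caused by a badly fluctuating free energy. Up to a constant, the log-partition function of one column is $\sum_i\ln\cosh(\sqrt t\,y_i)+\ln\mathcal L$. We have $\mathcal L=e^{\iota_{j_0}}/K+\mathcal L'$ with $\mathcal L'\ge0$ and $\E\mathcal L'\le1$, and also $\pP(\mathcal L\le e^{-r})\le e^{-r}$. So $\ln\mathcal L-(\iota_{j_0}-\ln K)_+$ has bounded second moment, and each column contributes variance $\mathrm{O}(N)$. The total is $\mathrm{O}(NM)$, as for a sum of $NM$ independent terms.
\end{remark}

\appendix
\section{The hypotheses for factorized priors}\label{appA}

Let the entries of $X_0$ be i.i.d.\ and centered, with variance $\rho$ and fourth moment $\mu$. Each entry of $X_0^\T X_0/N-\rho I$ is centered with variance at most $\mu/N$. This gives (H2) for any $\kappa\ge\sqrt\mu$, since then $\kappa\ge\rho$.

For (H1), Lata{\l}a's theorem \cite{Latala} gives $\E\|X_0\|_\op\le C(\sqrt{\rho N}+\sqrt{\rho M}+(\mu NM)^{1/4})$. Let $u,v$ be the top singular vectors of $X_0$, and let $X_0'$ be an independent copy of $X_0$. Replacing the entry $(i,k)$ by that of $X_0'$ lowers the norm by at most $|u_iv_k(X_0-X_0')_{ik}|$. By the Efron--Stein inequality,
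\[
\operatorname{Var}\|X_0\|_\op\le\E\max_{i,k}(X_0-X_0')_{ik}^2\le4\sqrt{\mu NM}.
\]
As $M\le N$, both hypotheses hold with $\kappa=\max\{1,C\sqrt\mu\}$ for an absolute constant $C$.

\begin{thebibliography}{99}\small
\bibitem{LM} M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Related Fields} 173, 2019.
\bibitem{BM} J. Barbier and N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields} 174, 2019.
\bibitem{KM} S. B. Korada and N. Macris. Tight bounds on the capacity of binary input random CDMA systems. \emph{IEEE Trans. Inf. Theory} 56, 2010.
\bibitem{Barbier} J. Barbier. Overlap matrix concentration in optimal Bayesian inference. \emph{Inf. Inference} 10, 2021. arXiv:1904.02808.
\bibitem{CI} H.-B. Chen and V. Issa. Differentiability and overlap concentration in optimal Bayesian inference. arXiv:2501.08786.
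\bibitem{Reeves} G. Reeves. Information-theoretic limits for the matrix tensor product. \emph{IEEE J. Sel. Areas Inf. Theory} 1, 2020. arXiv:2005.11273.
\bibitem{BKR} J. Barbier, J. Ko and A. A. Rahman. A multiscale cavity method for sublinear-rank symmetric matrix factorization. arXiv:2403.07189.
\bibitem{PBM} F. Pourkamali, J. Barbier and N. Macris. Matrix inference in growing rank regimes. arXiv:2306.01412.
\bibitem{BCKO} J. Barbier, F. Camilli, J. Ko and K. Okajima. On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. arXiv:2411.01974.
\bibitem{Eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176, 2020.
\bibitem{EAM} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inf. Theory} 68, 2022.
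\bibitem{GG} S. Ghirlanda and F. Guerra. General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. \emph{J. Phys. A} 31, 1998.
\bibitem{Stein} C. M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1981.
\bibitem{BZ} P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 2021.
\bibitem{BCL} K. Ball, E. A. Carlen and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115, 1994.
\bibitem{Mermin} N. D. Mermin. Absence of ordering in certain classical systems. \emph{J. Math. Phys.} 8, 1967.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor and S. Verd\'u. Channel coding rate in the finite blocklength regime. \emph{IEEE Trans. Inf. Theory} 56, 2010.
\bibitem{PP} M. Payar\'o and D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Trans. Inf. Theory} 55, 2009.
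\bibitem{RPD} G. Reeves, H. D. Pfister and A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. \emph{Proc. IEEE ISIT}, 2018.
\bibitem{Gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 1985.
\bibitem{SS} M. Schwartz and A. Soffer. Exact inequality for random systems: application to random fields. \emph{Phys. Rev. Lett.} 55, 1985.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 2001.
\bibitem{Latala} R. Lata{\l}a. Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.} 133, 2005.
\end{thebibliography}

\end{document}
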